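\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ba}{{\bm a}}
\newcommand{\bb}{{\bm b}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\TV}{\mathsf{TV}}

\title{Robustness Restores the Curse of Multiagency:\\
Sample Complexity Lower Bounds for\\ Robust Coarse Correlated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coarse correlated equilibrium (CCE) of a Markov game with $m$ agents and $A$ actions per agent can be learned from a number of samples polynomial in $m$ and $A$. The same is known for robust Markov games with contamination or total variation uncertainty, when the adversary picks a separate transition law for every step, state and joint action. We prove that this fails in three classical models with a less powerful adversary, even with an adaptive generative model.
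First, if the same uncertainty sets are used but the deployed environment does not change over time, then $A^{\Omega(m)}$ samples are necessary at inverse-polynomial accuracy, with horizon four and known rewards.
Second, for the $s$-rectangular total variation ball, no bound polynomial in $m$ and $1/\eps$ is possible: accuracy $\eps=m^{-O(1)}$ can require $m^{\Omega(\log m)}$ samples.
Third, if each agent guards against just two known contaminations of level $R$, then $\min\{A,\eps_\star/\eps\}^{\Omega(m)}$ samples are necessary once $\eps$ is a small constant fraction of $\eps_\star=H\min\{1,RH\}$, where $H$ is the horizon. An algorithm shows that this threshold is sharp up to a constant factor, and so is the exponent when $\eps\le1$ or $R\le 1/H$.
\end{abstract}

\section{Introduction}

Policies for multi-agent systems are usually trained in a simulator and deployed in an environment that differs from it. Robust Markov games (RMGs) \citep{kardes} model this by letting each agent score a joint policy by its worst-case return over a set of transition kernels around the nominal one.

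The basic statistical question is whether robustness is affordable when there are many agents. With $m$ agents and $A$ actions each, there are $A^m$ joint actions, and a sample size that grows in this way is called the curse of multiagency. Nash equilibria suffer from it even without uncertainty \citep{babichenko,rubinstein}. Coarse correlated equilibria (CCEs) of standard Markov games do not \citep{jin,song,li}. The first generative-model bound for robust CCEs was proportional to the number of joint actions \citep{shi24}. Jiao and Li \citep{jiao} removed this factor for $R$-contamination sets and asked about other uncertainty sets. Wang \citep{wang} removed it for total variation (TV) balls. The lower bounds in this line of work are linear in $A$ \citep{shi24,jiao}. Together these results suggest that robustness costs at most a polynomial factor.

The positive results of \citep{jiao,wang} share an assumption: the adversary chooses a separate transition law for every step, state and joint action. This is convenient but conservative. A real environment may be unknown and yet the same at every step \citep{nilim,iyengar}. The errors of different actions may share one budget \citep{wiesemann,ho}. The agent may only doubt which of a few candidate models is right \citep{aghassi}. With one agent, all three models can be learned from polynomially many samples. This paper shows that with many agents none of them can.

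\subsection{Our contributions}

We work in the finite-horizon generative-model setting of \citep{jiao}, with the same definition of a robust CCE. The lower bounds are information-theoretic and allow adaptive randomized algorithms. Table~\ref{tab} summarizes them.

\begin{itemize}
\item \textbf{A fixed deployment environment.} Keep the contamination set of \citep{jiao} or the TV ball of \citep{wang}, and require only that the perturbed kernel be the same at all steps. Then $A^{\Omega(m)}$ samples are necessary (Theorem~\ref{thm:stat}). For a fixed number of agents, the bound comes within a factor $O(A)$ of the number of joint actions.
\item \textbf{A shared budget.} For the $s$-rectangular TV ball, the sample complexity is not polynomial in $m$ and $1/\eps$, even with two actions per agent and a single decision step (Theorem~\ref{thm:ball}).
\item \textbf{Two candidate models.} Here the curse appears at constant accuracy, and we locate the accuracy at which it begins (Theorems~\ref{thm:scen} and~\ref{thm:upper}). Ignoring the uncertainty already gives an $O(\eps_\star)$-robust CCE, where $\eps_\star=H\min\{1,RH\}$. Improving on this by a large constant factor takes exponentially many samples.
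\end{itemize}

The proofs share one idea. An adversary that must make one choice for several situations makes an agent's payoff a concave function of the joint action distribution. We use this to force some agents to announce, almost deterministically, a number determined by the \emph{distribution} of another agent's action. Correlation is then of no use, and a CCE has to encode a Brouwer fixed point.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Adversary & Reference & Accuracy & Samples for a CCE\\
\midrule
none & \citep{li} & any & $\widetilde O(H^4SmA/\eps^2)$\\
contamination, per $(h,s,\ba)$ & \citep{jiao} & any & $\widetilde O(H^3SmAD/\eps^2)$\\
TV, per $(h,s,\ba)$ & \citep{wang} & $\eps\le 1$ & $\widetilde O(H^5SAD^4/\eps^4)$\\
\midrule
contamination or TV, per $(s,\ba)$ & Theorem~\ref{thm:stat} & $R/\mathrm{poly}(m,A)$ & $A^{\Omega(m)}$\\
$s$-rectangular TV & Theorem~\ref{thm:ball} & $1/\mathrm{poly}(m)$ & $m^{\Omega(\log m)}$\\
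two scenarios & Theorems~\ref{thm:scen}, \ref{thm:upper} & $\eps\le\min\{1,c\eps_\star\}$ & $\min\{A,\eps_\star/\eps\}^{\Theta(m)}$\\
\bottomrule
\end{tabular}
\caption{Earlier upper bounds and the present results. Here $S$ is the number of states and $D=\min\{H,1/R\}$. The last row omits polynomial factors.}
\label{tab}
\end{table}

\subsection{Related works}

\paragraph{Robust Markov games.}
Shi et al.\ \citep{shi25} avoid the curse for policy-induced uncertainty sets, and Gai and Shi \citep{gai} extend that approach to linear function approximation. The equilibrium notion of \citep{shi25} averages robust values over product policies, so the adversary in effect sees the correlating signal. Our results do not apply to that notion. The online lower bound of Farhat et al.\ \citep{farhat} involves the number of joint actions but, as noted in \citep{wang}, concerns Nash regret. McMahan et al.\ \citep{mcmahan} prove PPAD-hardness of robust Nash equilibria. We know of no earlier super-polynomial sample lower bound for robust CCEs in finite-horizon games.

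\paragraph{Hardness of correlated equilibria.}
In normal-form games, exponentially many queries are needed for exact correlated equilibria and for deterministic algorithms \citep{hart}, but not for randomized approximation. PPAD-hardness is known for stationary CCEs of discounted games \citep{dgz}, for correlated equilibria of polytope games \citep{anag}, and for CCEs with coupled constraints \citep{bernasconi}. The last work is the closest in spirit: it uses constraints to make one player copy another's marginal. These three results concern computation. Ours concern samples, and allow nonstationary policies and unlimited computation.

\paragraph{Fixed points.}
Reducing fixed-point problems to games in order to prove query lower bounds follows Babichenko \citep{babichenko}. Our hard fixed-point instances adapt the tube construction of Hirsch, Papadimitriou and Vavasis \citep{hpv} and Rubinstein's use of codes \citep{rubinstein}. We also use a theorem of Chen and Teng \citep{chenteng}. The staggered thresholds in the proof of Theorem~\ref{thm:ball} are a form of the purification idea of Deligkas et al.\ \citep{deligkas}.

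\paragraph{Notations and organization.}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, $\Delta(\cdot)$ for the probability simplex, and $\TV(p,q)=\frac12\|p-q\|_1$. The notation $\widetilde O$ hides logarithmic factors. Section~\ref{sec:back} defines the models and Section~\ref{sec:main} states the results. Section~\ref{sec:ana} gives the common tools and proves Theorem~\ref{thm:stat}. Section~\ref{sec:disc} lists open questions. The other proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{Standard Markov games}

A game has $m$ agents, a state space $\cS$ of size $S$, and horizon $H$. Agent $i$ has an action set $\cA_i$ of size $A_i$, and $\cA=\prod_i\cA_i$. At step $h$, in state $s$ and under joint action $\ba$, agent $i$ receives $r_{i,h}(s,\ba)\in[0,1]$, and the next state is drawn from $P_{h,s,\ba}\in\Delta(\cS)$. A Markov policy $\pi$ specifies a possibly correlated distribution $\pi_h(\cdot|s)\in\Delta(\cA)$ for each $(h,s)$. Its marginal on the agents other than $i$ is $\pi_{-i}$. The expected total reward of agent $i$ from initial state $s$ is $V_i^{\pi,P}(s)$.

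\subsection{Robust Markov games}

Agent $i$ has a set $\mathcal U_i$ of kernels, built around an unknown nominal kernel $P^0$. Its robust value, and the gap of a policy, are
\[
V_i^\pi(s)=\inf_{P\in\mathcal U_i}V_i^{\pi,P}(s),\qquad
\gap(\pi;s)=\max_i\Big\{\max_{\pi_i'}V_i^{\pi_i'\times\pi_{-i}}(s)-V_i^\pi(s)\Big\},
\]
where $\pi_i'$ ranges over Markov policies of agent $i$. The policy is an \emph{$\eps$-robust CCE} if $\gap(\pi;s)\le\eps$ for all $s$.

\paragraph{Uncertainty sets.}
Let $\cB(p)$ be either the contamination set $\{(1-R)p+Rq:q\in\Delta(\cS)\}$ or the TV ball $\{q:\TV(q,p)\le R\}$. In \citep{jiao,shi24,wang}, the rows $P_{h,s,\ba}\in\cB(P^0_{h,s,\ba})$ are chosen independently. We study three models that couple them.
\begin{itemize}
\item[(U1)] \emph{Stationary adversary} \citep{nilim,iyengar}. The nominal kernel does not depend on $h$, and $P_{h,s,\ba}=P_{s,\ba}\in\cB(P^0_{s,\ba})$. The rows of different pairs $(s,\ba)$ are still chosen independently.
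\item[(U2)] \emph{$s$-rectangular TV ball} \citep{wiesemann,ho}. For each $(h,s)$, $\sum_{\ba}\TV(P_{h,s,\ba},P^0_{h,s,\ba})\le R$.
\item[(U3)] \emph{Scenarios.} Agent $i$ has $J$ known kernels $Q^{i,1},\dots,Q^{i,J}$. For each $(h,s)$ the adversary picks $\lambda\in\Delta([J])$ and sets $P_{h,s,\ba}=(1-R)P^0_{h,s,\ba}+R\sum_j\lambda_jQ^{i,j}_{h,s,\ba}$ for all $\ba$.
\end{itemize}
In (U1) and (U2) all agents have the same set. The sets (U2) and (U3) are products over $(h,s)$, so robust values and best responses obey the usual backward recursion. Each stage payoff is concave in the agent's own mixed action, so exact robust Nash equilibria, and hence robust CCEs, exist. For (U1) we check existence directly in our instances.

\paragraph{Sampling mechanism.}
A query $(h,s,\ba)$ returns the rewards at that triple and an independent draw from $P^0_{h,s,\ba}$. Our hard games have a distinguished initial state $o$. A family of games \emph{requires more than $T$ samples} at accuracy $\eps$ if, for every adaptive randomized algorithm that makes at most $T$ queries and outputs $\widehat\pi$, some game in the family has
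\[
\Prb\big(\gap(\widehat\pi;o)>\eps\big)\ge1/4 .
\]

\section{Sample complexity of robust Markov games}\label{sec:main}

\subsection{Main results}

Throughout, $c>0$ is a small universal constant and $m_0$ is a large one. The first theorem is proved in Section~\ref{sec:stat}.

\begin{theorem}[Stationary adversary]\label{thm:stat}
Consider (U1) with either contamination sets or TV balls. Let $0<R\le1/8$, $A\ge2$ and $0<\eps\le cR/(m^3A^8)$. In each case below there is a family of games with $H=4$, $S\le2m+8$ and known rewards, each of which has a product policy $\pi$ with $\gap(\pi;o)=0$.
\begin{itemize}
\item[(a)] If $m\ge m_0$ and every agent has $A$ actions, the family requires more than $A^{cm}$ samples.
\item[(b)] Fix an even $m\ge4$. If half of the agents have $A$ actions and the others have two, then for all large $A$ the family requires more than $c_m|\cA|/A$ samples, where $c_m>0$ depends only on $m$.
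\end{itemize}
\end{theorem}

If the adversary is allowed to vary with $h$, the same games are solved to the same accuracy with $\mathrm{poly}(m,A,1/\eps)$ samples \citep{jiao,wang}. Shrinking the uncertainty set thus raises the sample complexity from polynomial to exponential.

The next two theorems are proved in Appendices~\ref{app:ball} and~\ref{app:scen}.

\begin{theorem}[$s$-rectangular TV ball]\label{thm:ball}
Consider (U2). Let $m\ge m_0$, $0<\eps\le m^{-300}$ and $R=\sqrt\eps$. There is a family of games with two actions per agent, $H=2$, $S\le3m+2$ and known rewards that requires more than
\[
m^{\,c\min\{\log(1/\eps),\ m^{1/4}\}}
\]
samples. In particular, the sample complexity under (U2) is not bounded by any polynomial in $m$, $\max_iA_i$, $S$, $H$, $1/R$ and $1/\eps$.
\end{theorem}

\begin{theorem}[Two scenarios]\label{thm:scen}
Consider (U3) with $J=2$. Let $m\ge m_0$, $A\ge2$, $H\ge2$, $0<R\le1$, and $\eps_\star=H\min\{1,RH\}$. For every $0<\eps\le c\eps_\star$, there is a family of games with three states and $A$ actions per agent that requires more than
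\[
\min\{A,\ \eps_\star/\eps\}^{cm}
\]
samples.
\end{theorem}

In Theorem~\ref{thm:scen} the rewards are learned through queries. In Theorem~\ref{thm:ball}, and in Theorem~\ref{thm:scen} with $H=2$, only the first joint action matters. Those bounds therefore hold for history-dependent policies as well.

For comparison, $|\cA|\cdot\mathrm{poly}(S,H,1/\eps,\log|\cA|)$ samples suffice in all three models whenever an equilibrium exists. Indeed, estimating every nominal row to TV error $\xi$ moves each uncertainty set by at most $\xi$ per row, and each robust value by at most $H^2\xi$. So the single-agent problems have polynomial sample complexity, and the exponent in Theorem~\ref{thm:stat}(a) has the right order.

\subsection{A matching algorithm for scenario uncertainty}\label{sec:alg}

Let $\xi=\eps/(5H)$ and $\widehat V_{i,H+1}=0$. The algorithm runs backward in $h$. At $(h,s)$, each $\lambda=(\lambda_i)_i\in\Delta([J])^m$ defines an ordinary normal-form game with payoffs
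\begin{equation}\label{eq:ulam}
u_i^\lambda(\ba)=\underbrace{r_{i,h}(s,\ba)+(1-R)P^0_{h,s,\ba}\widehat V_{i,h+1}}_{=:u_i(\ba)}+R\sum_j\lambda_{ij}Q^{i,j}_{h,s,\ba}\widehat V_{i,h+1}.
\end{equation}
Let $\varrho=\xi/(RH)$, and let $\Lambda$ be the $m$-fold product of a maximal $\varrho$-separated subset of $\Delta([J])$ in the $\ell_1$ norm. The algorithm performs three operations.
\begin{enumerate}
\item For each $\lambda'\in\Lambda$, it learns a $\xi$-CCE $\mu^{\lambda'}$ of $u^{\lambda'}$ by exponential weights, and estimates each $\E_{\mu^{\lambda'}}u_i$ to within $\xi$.
\item It defines $\mu(\lambda)$ as the mixture of the $\mu^{\lambda'}$ with weights proportional to $(\varrho-\max_i\|\lambda_i-\lambda_i'\|_1)_+$. It finds $\lambda$ such that, for every $i$, $\lambda_i$ is a worst-case mixture for agent $i$ against $\mu(\lambda)$. This uses no samples.
\item It sets $\widehat\pi_h(\cdot|s)=\mu(\lambda)$, and lets $\widehat V_{i,h}(s)$ be the resulting estimate of $\E_{\mu(\lambda)}u_i^\lambda$, clipped to $[0,H-h+1]$.
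\end{enumerate}
If $|\cA|<|\Lambda|$, it instead estimates every $u_i(\ba)$ to within $\xi$, and uses a robust Nash equilibrium of the estimated stage game together with its clipped values. We make no claim about running time. The guarantee is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Under (U3), with probability at least $1-\delta$ the algorithm returns an $\eps$-robust CCE using
\[
\widetilde O\Big(\frac{mJH^5S\sum_iA_i}{\eps^2}\,\min\{|\cA|,|\Lambda|\}\Big)
\]
samples. Here $|\Lambda|\le(1+20RH^2/\eps)^{(J-1)m}$, and $|\Lambda|=1$ if $\eps>10RH^2$.
\end{theorem}

Take $J=2$. Since accuracy $H$ is trivial, the sample complexity is polynomial for $\eps>10\eps_\star$ and exponential for $\eps\le c\eps_\star$. In the second range, suppose that $R\le1/H$ or $\eps\le1$. Then $RH^2/\eps\le(\eps_\star/\eps)^2$, so the minimax sample complexity is $\min\{A,\eps_\star/\eps\}^{\Theta(m)}$ up to polynomial factors.

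\section{Analysis}\label{sec:ana}

\subsection{Notations and technical lemmas}

\paragraph{A hard search problem.}
For weights $\omega\in\Delta([d])$, let $\|x\|^2=\sum_\ell\omega_\ell x_\ell^2$. A \emph{field} is a map $F:[0,1]^d\to[-1,1]^d$. Its residual at $p$ is
\[
\res(p)=\max_{q\in[0,1]^d}\sum_\ell\omega_\ell(q_\ell-p_\ell)F_\ell(p)=\sum_\ell\omega_\ell\big[F_\ell(p)_+-p_\ell F_\ell(p)\big]\ge0 .
\]
We call a pair $(d,N)$ \emph{$T$-hard} if there are weights $\omega_\ell\ge1/(4d)$, a number $L\ge1$, and a family of $L$-Lipschitz fields with the following property. No randomized algorithm that evaluates $F$ at most $T$ times finds a point with $\res(p)\le50L/N$ with probability at least $1/2$ for every field in the family.

\begin{lemma}\label{lem:hard}
(a) There is a universal integer $N_0\ge12$ such that $(d,N)$ is $N^{d/40}$-hard for all even $d\ge4$ and all $N\ge N_0$.
(b) For each $d\ge2$ there is $c_d>0$ such that $(d,N)$ is $c_dN^{d-1}$-hard for all large $N$.
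\end{lemma}

\paragraph{The reporting game.}
Fix an $L$-Lipschitz field $F$ with $L\ge1$, and integers $K,k\ge1$ with $N=Kk\ge2$. Each coordinate $\ell\in[d]$ has one \emph{mover} and $K$ \emph{reporters}. The mover picks $y_\ell\in\{0,1\}$. Reporter $(\ell,j)$ picks $x_{\ell j}$ among the $k+1$ multiples of $1/N$ in $I_j=[\frac{j-1}K,\frac jK]$. Let $X_\ell=\sum_j(x_{\ell j}-\frac{j-1}K)\in[0,1]$. Under a joint distribution $\mu$, the payoffs are
\begin{equation}\label{eq:report}
U_\ell(\mu)=\E_\mu[y_\ell F_\ell(X)],\qquad
U_{\ell j}(\mu)=-\big|\E_\mu[x_{\ell j}-y_\ell]\big|-\tfrac12\E_\mu[x_{\ell j}^2].
\end{equation}
Any further agents are \emph{idle} and affect no payoff. Any further actions are copies of existing ones. The regret of agent $i$ is $e_i(\mu)=\max_{q\in\Delta(\cA_i)}U_i(q\times\mu_{-i})-U_i(\mu)$. Movers have $e_i\ge-1$. Reporters have $e_i\ge0$, because their payoffs depend only on marginals.

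\begin{lemma}\label{lem:report}
Let $\mu$ be a random joint distribution with $\E[e_i(\mu)]\le N^{-4}$ for every mover and reporter. Then $p=(\E_\mu y_\ell)_\ell$ satisfies $\res(p)\le50L/N$ with probability at least $9/10$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lem}.

\subsection{Proof of Theorem \ref{thm:stat}}\label{sec:stat}

We embed the reporting game in the first step. Certain states can be reached at step 2 or at step 3, and the adversary would like to perturb them differently at the two times. Having to choose produces the absolute value in \eqref{eq:report}.

\paragraph{Step 1: the construction.}
Number the reporters $j=1,\dots,M$, where $M=dK$. Let $D_j(\ba)\in[-1,1]$ be the action $x_j$ of reporter $j$ minus the action of its mover. Put
\[
\alpha_0=\beta_0=\frac16,\qquad \alpha_j=\frac{2+D_j}{16M},\qquad\beta_j=\frac{2-D_j}{16M}\quad(j\ge1).
\]
Let $\Phi(t)=(1-R)t$ for contamination and $\Phi(t)=t-R$ for TV, and let $\theta\ge7/8$ be the slope of $\Phi$. Define
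\[
\eta=N^{-4},\qquad\sigma=\frac1{100m^2},\qquad w=\frac{\sigma R\theta(1-R)}{16M},\qquad\kappa=\frac{w\eta}2 .
\]
The states are $o,u,z,\oplus,\ominus$, the states $g_j,f_j$ for $0\le j\le M$, and the states $b_\ell$ for $0\le\ell\le d$. From $o$, the nominal kernel moves to
\[
g_j\text{ w.p. }(1-R)\alpha_j,\qquad f_j\text{ w.p. }\beta_j,\qquad b_0\text{ w.p. }\tfrac18,\qquad b_\ell\text{ w.p. }\kappa\big(1+y_\ell F_\ell(X)\big)\ \ (\ell\ge1).
\]
These probabilities sum to less than one, and the rest goes to $u$. State $f_j$ moves to $g_j$, and all other states move to $z$. The nonzero rewards are as follows.
\begin{itemize}
\item At step 1 in $o$, reporter $j$ receives $-wx_j^2/2$.
\item At step 2 in $b_0$ or $b_\ell$, mover $\ell$ receives $1$.
\item At steps 2 and 3 in any $g_j$, each agent receives $-1$ unless it plays a designated action $0$.
\item At step 3 in $\oplus$, and at step 4 in $\ominus$, every reporter receives $-\sigma$.
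\end{itemize}
These rewards lie in $[-1,1]$. The map $r\mapsto(1+r)/2$ normalizes them and halves all gaps. They do not involve $F$, and each query can be simulated with one evaluation of $F$.

\paragraph{Step 2: the robust values.}
For a Markov policy $\pi$, let $\mu=\pi_1(\cdot|o)$ and
\[
\zeta_i=\max_{j,\ h\in\{2,3\}}\pi_h(a_i\ne0\,|\,g_j),\qquad\zeta=\sum_i\zeta_i,\qquad
\Sigma=(1-R)\sum_{j=0}^M\min\{\E_\mu\alpha_j,\E_\mu\beta_j\}.
\]
Define $\overline V_i(\mu)=0$ for idle agents, and
\[
\overline V_j(\mu)=-\tfrac w2\E_\mu x_j^2-2\sigma R+\sigma R\,\Phi(\Sigma),\qquad
\overline V_\ell(\mu)=\Phi\big(\tfrac18+\kappa+\kappa U_\ell(\mu)\big)
\]
for reporter $j$ and mover $\ell$. For $j\ge1$, the $j$th minimum in $\Sigma$ equals $(2-|\E_\mu D_j|)/(16M)$. Hence a unilateral deviation of agent $i$ changes $\overline V_i$ by the change in $U_i$ times $w$ for a reporter, and times $\theta\kappa$ for a mover. We claim that
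\begin{align}
V_i^\pi(o)&\le\overline V_i(\mu)-\zeta_i/(48m),\label{eq:up}\\
V_i^\pi(o)&\ge\overline V_i(\mu)-\sigma\zeta\cdot\mathbf 1\{i\text{ is a reporter}\}\qquad\text{if }\zeta_i=0.\label{eq:low}
\end{align}
Below, $\nu_h$ denotes the law of the state $s_h$ at step $h$.

To prove \eqref{eq:up} for a reporter, we exhibit an adversary. At $o$, it contaminates toward $u$ in the contamination model, and moves mass $R$ from $g_0$ to $u$ in the TV model. At every other state it mixes the nominal row with weight $R$ on a target state, which both models allow. The target is $\oplus$ at $f_j$, $b_\ell$ and $u$, and it is $\ominus$ at $z$, $\oplus$ and $\ominus$. At $g_j$ it is $\oplus$ if $\nu_2(g_j)\ge\nu_3(g_j)=(1-R)\nu_2(f_j)$, and $\ominus$ otherwise. Then
\[
\Prb(s_3=\oplus)+\Prb(s_4=\ominus)=2R-R\sum_j\min\{\nu_2(g_j),\nu_3(g_j)\}=2R-R\,\Phi(\Sigma).
\]
Since $R\le1/8$, all $\nu_2(g_j)$ and $\nu_3(g_j)$ are at least $1/(48m)$, and \eqref{eq:up} follows. For the other agents, perturb only the rows of $o$ in the same way, taking the mass from $b_0$ in the TV model.

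To prove \eqref{eq:low}, fix any admissible $P$. By convexity, $\nu_2\in\cB(\E_\mu P^0_{o,\ba})$. This gives the claim for movers, and it is trivial for idle agents. For reporters, note that every row of $P$ puts total mass at most $R$ on $\{\oplus,\ominus\}$. Keeping only the visits to states $g_j$ at which all agents play $0$, we obtain
\begin{align*}
2R-\Prb(s_3=\oplus)-\Prb(s_4=\ominus)
&\ge(1-\zeta)_+\sum_j\Big[\nu_2(g_j)\big(R-P_{g_j,\bm0}(\oplus)\big)+\nu_3(g_j)\big(R-P_{g_j,\bm0}(\ominus)\big)\Big]\\
&\ge(1-\zeta)_+\,R\sum_j\min\{\nu_2(g_j),(1-R)\nu_2(f_j)\}.
\end{align*}
This is where stationarity is used. As a function of $\nu_2$, the last sum is monotone and homogeneous, and it drops by at most the mass removed. It equals $\Sigma$ at $\E_\mu P^0_{o,\ba}$, so it is at least $\Phi(\Sigma)$ in both models. Since $0\le R\Phi(\Sigma)\le1$, \eqref{eq:low} follows.

\paragraph{Step 3: a small gap gives small regrets.}
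Suppose $\gap(\pi;o)\le\eps':=\kappa\eta/2$ before normalization. Let agent $i$ deviate to a best response of the reporting game at step 1, and to action $0$ afterward. Apply \eqref{eq:low} to the deviation and \eqref{eq:up} to $\pi$. For reporters, movers and idle agents respectively, this gives
\[
we_i(\mu)+\frac{\zeta_i}{48m}\le\eps'+\sigma\zeta,\qquad
\theta\kappa e_i(\mu)+\frac{\zeta_i}{48m}\le\eps',\qquad
\frac{\zeta_i}{48m}\le\eps'.
\]
Sum over the agents, using $e_i\ge0$ for reporters and $e_i\ge-1$ for movers. We get $\zeta\le48m^2(\eps'+\kappa+\sigma\zeta)$, and so $\sigma\zeta\le\eps'+\kappa$. Therefore reporters have $e_i\le(2\eps'+\kappa)/w\le\eta$, and movers have $e_i\le\eps'/(\theta\kappa)\le\eta$.

\paragraph{Step 4: conclusion.}
After normalization, Step 3 applies whenever the gap is at most $w\eta^2/8$, which is at least $R/(20000m^3N^8)$. By Lemma~\ref{lem:report}, a learner that reaches this gap with probability $3/4$ solves the search problem with probability at least $1/2$. For part (a), take $K=N_0$, $k=A-1$, and the largest even $d\le m/(N_0+1)$. Then $A\le N\le N_0A$, and Lemma~\ref{lem:hard}(a) gives the bound. For part (b), take $K=1$, $k=A-1$ and $d=m/2$. Then $|\cA|=(2A)^d$, and Lemma~\ref{lem:hard}(b) gives the bound.

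Finally, the payoffs \eqref{eq:report} are continuous and concave in each agent's own mixed action, so the reporting game has a product equilibrium. Play it at step 1, and play $0$ afterward. By \eqref{eq:up} and \eqref{eq:low}, this policy has gap zero at $o$. \qed

\section{Discussion}\label{sec:disc}

Neither robustness nor a large number of agents makes CCEs expensive to learn by itself, but the two together do. The polynomial guarantees of \citep{jiao,wang} depend on an adversary that can treat every step and joint action separately, which keeps each stage payoff linear in the joint policy. They do not extend to the three coupled models studied here.

Several questions remain. For the $s$-rectangular TV ball our bound is quasi-polynomial at inverse-polynomial accuracy and uses a small radius, and we do not know whether the truth is exponential. Theorem~\ref{thm:stat} concerns Markov policies, and history-dependent policies may behave differently there. Theorem~\ref{thm:scen} uses scenarios that differ across agents. We have not treated Kullback--Leibler balls, and we have not optimized the constants in the exponents.

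\appendix

\section{Proof of technical lemmas}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:hard}(a)}

In this proof $\pi$ is the usual constant and $\mathrm i=\sqrt{-1}$. Write $d=2n+2$ and $x=(a,v^0,v^1)\in\mathbb C\times\mathbb R^n\times\mathbb R^n$. Give each block the norm $|v|^2=\frac1n\sum_iv_i^2$, and let $|x|^2=|a|^2+|v^0|^2+|v^1|^2$. Then $\|x\|=|x|/2$ for weights $\omega_\ell\in\{\frac14,\frac1{4n}\}$. Let $\delta>0$ be small.

\paragraph{A random curve.}
Let $\mathcal C$ be a maximal $10\delta$-separated subset of $[0,1]^n$ containing $0$. A ball of radius $r$ has volume at most $(r\sqrt{2\pi e})^n$, so $|\mathcal C|\ge(42\delta)^{-n}$. Let $T=\lfloor\sqrt{|\mathcal C|}/4\rfloor$. Draw distinct nonzero codewords $z_1,\dots,z_T$ uniformly at random, and set $z_{-2}=z_{-1}=z_0=0$.

Define a curve $\Gamma(\tau)=(e^{\mathrm i\tau},v^0(\tau),v^1(\tau))$ in pieces $t=0,\dots,T$. On the piece $(t-1)\pi<\tau\le t\pi$, block $t\bmod2$ moves linearly from $z_{t-2}$ to $z_t$, while the other block \emph{rests} at $z_{t-1}$.

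Say that $x$ has \emph{phase} $\tau\in[-\delta/2,T\pi]$ if $a=|a|e^{\mathrm i\tau}$ and $\rho:=|x-\Gamma(\tau)|\le4\delta$. A point has at most one phase. Indeed, two phases would lie in distinct pieces of equal parity, and the resting codewords of such pieces are $10\delta$ apart.

\paragraph{The field.}
Define three continuous functions, linear between the listed values:
\begin{itemize}
\item $\lambda(\rho)$ is $1$ on $[0,2\delta]$ and $0$ on $[3\delta,4\delta]$;
\item $\alpha(\rho)$ is $1$ on $[0,\delta]$, $-2$ on $[2\delta,3\delta]$, and $0$ at $4\delta$;
\item $\chi(\tau)$ is $1$ on $[-\delta/4,(T-1)\pi]$, and $0$ at $-\delta/2$ and at $T\pi$.
\end{itemize}
With $\bm t=(\mathrm ie^{\mathrm i\tau},0,0)$, set
\[
D(x)=\Gamma(0)-x+\chi(\tau)\big[\lambda(\rho)(\Gamma(\tau)-\Gamma(0))+\alpha(\rho)\bm t\big],
\]
where the last term is zero if $x$ has no phase. That term vanishes on the boundary of the set of points with a phase. On this set $|a|\ge1/2$, so $\tau$, $\rho$, $\bm t$ and $\Gamma(\tau)$ are locally $O(1)$-Lipschitz in $x$. Hence $D$ is $L$-Lipschitz with $L=C_0/\delta$ for a universal $C_0\ge1$. Also $x+D(x)\in[-3,3]^d$ for all $x$.

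We claim that $|D(x)|\ge\delta/10$ unless $x$ has a phase in the last piece. Every point within $\delta/10$ of $\Gamma(0)$ has a phase with $\rho<\delta$. This settles points without a phase. For the others, write
\[
D(x)=(\Gamma(\tau)-x)+(1-\chi\lambda)E+\chi\alpha\bm t,\qquad E=\Gamma(0)-\Gamma(\tau).
\]
The first term has length $\rho$ and is orthogonal to $\bm t$, and $\langle E,\bm t\rangle=-\sin\tau$.

Suppose $\tau\le0$, so that $|E|\le\delta/2$. If $\rho\ge\delta$, the part of $D$ orthogonal to $\bm t$ has length at least $\delta/2$. If $\rho<\delta$, then $\langle D,\bm t\rangle=\chi+(1-\chi)|\sin\tau|\ge\sin(\delta/4)$.

Suppose $0<\tau\le(T-1)\pi$, so that $\chi=1$. There are four cases.
\begin{itemize}
\item If $\rho\le\delta$, then $\langle D,\bm t\rangle=1$.
\item If $\delta\le\rho\le2\delta$, the orthogonal part has length $\rho$.
\item If $2\delta\le\rho\le3\delta$, then $\langle D,\bm t\rangle\le-1$.
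\item If $\rho\ge3\delta$, then $D=\Gamma(0)-x+\alpha\bm t$ with $\alpha\le0$. For $\tau\le\pi$ we have $\langle\Gamma(0)-x,\bm t\rangle\le0$, so $|D|\ge|\Gamma(0)-x|\ge\delta/10$. For $\tau>\pi$ the resting codeword is nonzero, so that block of $D$ has norm at least $6\delta$.
\end{itemize}
This proves the claim.

Let $F(p)=D(6p-3\cdot\bm1)/6$. This field is $L$-Lipschitz and $p+F(p)\in[0,1]^d$, so $\res(p)\ge\|F(p)\|^2=|D|^2/144$. Choose $\delta=C_1N^{-1/3}$, with $C_1$ so large that $50L/N<\delta^2/14400$. Then every solution has a phase in the last piece.

\paragraph{Counting queries.}
The argument of $a$ determines which block of $x$ would rest, and at most one codeword $z(x)$ lies within $4\delta$ of that block. The value $D(x)$ is determined by whether $z(x)=z_{t-1}$ for some $t$ and, if so, by $t$, $z_{t-2}$ and $z_t$. A solution has $z(x)=z_{T-1}$.

Fix the algorithm's randomness. Count its output as a final query, and suppose that there are at most $T-2$ queries in all. Consider an auxiliary run in which the $j$th query is answered as if its codeword were not among $z_{j+1},\dots,z_T$. That answer depends only on $z_1,\dots,z_{j+1}$, so the $j$th query depends only on $z_1,\dots,z_j$. Its codeword is among $z_{j+1},\dots,z_T$ with probability at most $T/(|\mathcal C|-1-T)$. If this never happens, the auxiliary run equals the true run and the algorithm fails. So the success probability is at most $T^2/(|\mathcal C|-1-T)\le1/8$. Finally, for $N\ge N_0$,
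\[
T-3\ge(42\delta)^{-n/2}/8\ge N^{n/10}\ge N^{d/40}. \tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:hard}(b)}

Consider maps $f:[n]^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $r+f(r)\in[n]^d$ for all $r$, and $\|f(r)-f(r')\|_\infty\le1$ whenever $\|r-r'\|_\infty\le1$. Every such map has a zero. Chen and Teng \citep[Theorem 2.2]{chenteng} prove that, for a constant $C$ and all large $n$, every randomized algorithm that finds a zero makes at least $(n/C^d)^{d-1}$ queries in expectation on some $f$.

Let $\bar f$ be the multilinear interpolation of $f$. Define $F(p)=\bar f(z(p))$, where $z_\ell(p)=1+(n-1)\min\{1,(3p_\ell-1)_+\}$. With uniform weights, $F$ is $L$-Lipschitz for $L=3dn$. If $F_\ell(p)>0$ then $p_\ell<2/3$, and if $F_\ell(p)<0$ then $p_\ell>1/3$. Hence $\res(p)\ge\|F(p)\|_1/(3d)$.

No grid cell has corners labeled both $e_\ell$ and $-e_\ell$. So $\|F(p)\|_1=1$ unless the cell containing $z(p)$ has a zero at a corner. For $n=\lfloor N/(500d^2)\rfloor$ we have $50L/N<1/(3d)$, so a solution yields a zero. Evaluating $F$, or checking a cell, costs $2^d$ queries to $f$. Repeating a $T$-evaluation algorithm until it succeeds therefore finds a zero with at most $2^{d+1}(T+1)$ expected queries. The claim follows. \qed

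\subsection{Proof of Lemma \ref{lem:report}}

Fix $\mu$ and a reporter $(\ell,j)$. Write $x$ for its action, $\bar x=\E_\mu x$, and $c_j$ for the point of $I_j$ nearest to $p_\ell$. Then $|\bar x-p_\ell|=|\bar x-c_j|+|c_j-p_\ell|$. The reporter can deviate to the unbiased rounding of $c_j$ to its grid, which has variance $v_j\le1/(4N^2)$. Since $0\le c_j\le1$,
\begin{align*}
e_{\ell j}&\ge|\bar x-c_j|+\tfrac12\big(\E_\mu x^2-c_j^2-v_j\big)\\
&=|\bar x-c_j|+c_j(\bar x-c_j)+\tfrac12\big(\E_\mu(x-c_j)^2-v_j\big)\ \ge\ \tfrac12\big(\E_\mu(x-c_j)^2-v_j\big).
\end{align*}
For all but at most one $j$, the point $c_j$ is an endpoint of $I_j$, and then $v_j=0$. Moreover $X_\ell-p_\ell=\sum_j(x_{\ell j}-c_j)$. Minkowski's inequality gives
\[
\E_\mu(X_\ell-p_\ell)^2\le\Big(\frac1{2N}+\sum_j\sqrt{2e_{\ell j}}\Big)^2\le\frac1{2N^2}+4K\sum_je_{\ell j}.
\]
Averaging over $\ell$ and $\mu$, and using $K\le N$, we get $\E\,\E_\mu\|X-p\|^2\le4.5/N^2$.

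The regret of mover $\ell$ is
\[
e_\ell=(\E_\mu F_\ell(X))_+-\E_\mu[y_\ell F_\ell(X)]\ge F_\ell(p)_+-p_\ell F_\ell(p)-2\E_\mu|F_\ell(X)-F_\ell(p)|.
\]
Thus $\res(p)\le\sum_\ell\omega_\ell e_\ell+2L\,\E_\mu\|X-p\|$. The expectation of the right side is at most $N^{-4}+2L\sqrt{4.5}/N\le5L/N$. Markov's inequality completes the proof. \qed

\section{Proof of Theorem \ref{thm:ball}}\label{app:ball}

With a small shared budget, the adversary attacks a single joint action. It is almost powerless against a distribution with small atoms, so the reporting game cannot be embedded directly. We instead use its choice of target to build logic gates. The gates signal to each other through rare events, which keeps the atoms large.

Fix an even $d$ with $4\le d\le m^{1/4}$, and let $N=\lfloor m/(6d^2)\rfloor\ge m^{1/3}$. Let $F$ be a field from Lemma~\ref{lem:hard}(a) for $(d,N)$. Put
\[
n=dN,\quad Y=40m\cdot16^d,\quad\eta=Y^{-33},\quad t_1=Y^{-12},\quad t_2=Y^{-20},\quad t_3=Y^{-28}.
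\]

\subsection{Construction of the hard instances}

\paragraph{Gates.}
All actions are in $\{0,1\}$. A \emph{gate} $v$ is an agent with a threshold $t\in\{t_1,t_2,t_3\}$ and one or two other agents as inputs. Let $Z$ be the set of profiles $\bb=\ba_{-v}$ in which some input plays $1$. The gate's payoff is
\[
U_v(\mu)=-\E_\mu[a_v\,c_v(\ba_{-v})]-\max_\ba\mu(\ba)w_v(\ba),
\]
where
\[
\big(c_v(\bb),\,w_v(0,\bb)\big)=\begin{cases}(1,\ W)&\bb\notin Z,\\(2W/t,\ W/t)&\bb\in Z,\end{cases}\qquad w_v(1,\bb)=W'.
\]
An \emph{internal} gate has $(W,W')=(Y^3,Y^8)$. An \emph{output} gate has $(W,W')=(Y,0)$.

\paragraph{The circuit.}
Each coordinate $\ell\in[d]$ has a mover $\mathsf s_0$, whose action is $y_\ell$, and the following gates.
\begin{center}
\begin{tabular}{llll}
\toprule
Gate & Type & Inputs & Threshold\\
\midrule
$\mathsf s_j'$, $1\le j\le n$ & internal & $\mathsf s_{j-1}$ & $t_1$\\
$\mathsf s_j$, $1\le j\le n$ & internal & $\mathsf s_j'$ & $t_1$\\
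$\mathsf r_j$, $1\le j\le n$ & internal & $\mathsf s_j$ & $t_3$\\
$\mathsf x_j$, $0\le j\le n$ & output & $\mathsf s_{j+1}$ (if $j<n$) and $\mathsf r_j$ (if $j\ge1$) & $t_2$\\
\bottomrule
\end{tabular}
\end{center}
This uses $d(4n+2)\le m$ agents. Each remaining agent $v$ is idle, with payoff $-\E_\mu a_v$.

A joint action is \emph{complete} if in every coordinate some output plays $1$. In that case, let $nX_\ell$ be the least index of such an output in coordinate $\ell$, and set $\widetilde F_\ell(\ba)=F_\ell(X)$. Otherwise set $\widetilde F_\ell(\ba)=-1$. Mover $\ell$ has payoff $U_\ell(\mu)=\E_\mu[y_\ell\widetilde F_\ell]$.

\paragraph{The robust Markov game.}
Assume $\eps\le Y^{-130}$ and $R=\sqrt\eps$. The states are $o$, $u$, a state $b_\ell$ for each mover, and a state $(v,w)$ for each gate $v$ and each of the three values $w$ of $w_v$. From $o$, the nominal kernel moves to each $(v,w_v(\ba))$ with probability $1/(2m)$, to each $b_\ell$ with probability $(1+y_\ell\widetilde F_\ell(\ba))/(4m)$, and otherwise to $u$. All other states move to $u$.

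At step 2, gate $v$ receives $wY^{-32}$ in state $(v,w)$, and mover $\ell$ receives $1$ in $b_\ell$. At step 1, an idle agent receives $1-a_v$, and gate $v$ receives
\[
1-Y^{-32}\big(w_v(\ba)/(2m)+R\,a_vc_v(\ba_{-v})\big)\in[0,1].
\]
All other rewards are zero. The rewards do not involve $F$, and each query needs at most one evaluation of $F$.

Let $\mu=\pi_1(\cdot|o)$. A unit of budget spent on row $\ba$ lowers the value of gate $v$ by at most $\mu(\ba)w_v(\ba)Y^{-32}$. Since $R\le1/(2m)$, the whole budget can be spent at this rate on one row. So the gate's robust value is exactly $1+RY^{-32}U_v(\mu)$. The adversary lowers a mover's nominal value $(1+U_\ell(\mu))/(4m)$ by at most $R$. Hence, if $\gap(\pi;o)\le\eps$, every agent has regret at most $\max\{\eps Y^{32}/R,\ 4m(\eps+R)\}\le\eta$ for the payoffs $U$. We assume this from now on.

\subsection{Establishing the lower bound}

\paragraph{Step 1: the gates compute NOR.}
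Let $q_v=\mu(a_v=1)$ and $\hat q_v=\max\{\mu(\ba):a_v=1\}$. Call an agent \emph{off} if $q_v\le2\eta$, \emph{on} if $\hat q_v\ge t_1$, and \emph{$t$-low} if $q_v\le tY^{-4}$. Idle agents are off. An agent that is off is low for all three thresholds. We prove four facts.
\begin{itemize}
\item[(G1)] A gate with threshold $t$ is off if one of its inputs has $\hat q\ge t$.
\item[(G2)] An internal gate has $q_v\le3Y^{-2}$.
\item[(G3)] For $k=1,2$, an internal gate that is not $t_k$-low has $\hat q_v\ge t_{k+1}$.
\item[(G4)] An internal gate with threshold $t$ is on if its input is $t$-low.
\end{itemize}
Fix a gate $v$. Let $G=\max_\bb\mu_{-v}(\bb)w_v(0,\bb)$, attained at $\bb^*$. Always playing $0$ earns $-G$. Evaluating the maximum in $U_v$ at $(0,\bb^*)$ gives
\begin{equation}\label{eq:gate}
U_v(\mu)\le-G+\Psi,\qquad\Psi:=\mu(1,\bb^*)w_v(0,\bb^*)-\E_\mu[a_vc_v].
\end{equation}
So $\Psi\ge-\eta$. If $\bb^*\in Z$, then $\Psi\le-\frac12\E_\mu[a_vc_v]\le-q_v/2$, and $v$ is off. If $\bb^*\notin Z$, then $q_v\le\eta+W\hat q_v$. In both cases
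\begin{equation}\label{eq:atom}
q_v\le2\eta+W\hat q_v,
\end{equation}
which gives (G3). If an input has $\hat q\ge t$, some $\bb\in Z$ has $\mu_{-v}(\bb)w_v(0,\bb)\ge W$. We may then take $\bb^*\in Z$, which gives (G1). For (G2) we may assume $\bb^*\notin Z$. Then $Y^8\hat q_v\le-U_v(\mu)\le G+\eta\le2Y^3$, and \eqref{eq:atom} gives the claim.

For (G4), we first show that $\mu$ has an atom of mass at least $Y^{-2}$. Otherwise, by (G2) and \eqref{eq:atom}, every agent other than a mover has $q_v\le2/Y$. Half of the mass then lies on $2^d$ joint actions, which is a contradiction. Hence an internal gate has $G\ge Y$. If its input is $t$-low, then $\E_\mu c_v\le2$. Playing $1$ independently with probability $Y^{-8}$ then earns at least
\[
-2Y^{-8}-(1-Y^{-8})G\ge-G+Y^{-8}.
\]
By \eqref{eq:gate}, $\Psi\ge Y^{-8}-\eta>0$. So $\bb^*\notin Z$ and $Y^3\hat q_v\ge Y^{-8}-\eta$, and $v$ is on.

\paragraph{Step 2: each coordinate selects one location.}
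Fix $\ell$. By (G1) and (G4), for $0\le j<n$,
\begin{equation}\label{eq:prop}
\mathsf s_j\text{ is }t_1\text{-low}\ \Rightarrow\ \mathsf s_{j+1}\text{ is off},\qquad\quad
\mathsf s_j\text{ is on}\ \Rightarrow\ \mathsf s_{j+1}\text{ is on}.
\end{equation}
Let $j^*$ be the least $j\in\{0,\dots,n-1\}$ for which $\mathsf s_{j+1}$ is $t_2$-low, or $j^*=n$ if there is none. Put $p_\ell=j^*/n$. The point $p$ is computed from $\mu$ without queries. By \eqref{eq:prop}, $p_\ell=0$ if the mover is $t_1$-low, and $p_\ell=1$ if the mover is on. The outputs behave as follows.
\begin{itemize}
\item If $j\le j^*-2$, then $\mathsf s_{j+2}$ is not $t_2$-low, so $\mathsf s_{j+1}$ is not $t_1$-low. By (G3) and (G1), $\mathsf x_j$ is off.
\item If $j\ge j^*+2$, then $\mathsf s_j$ is off by \eqref{eq:prop}. So $\mathsf r_j$ is on, and $\mathsf x_j$ is off.
\item If $j^*\ge1$, then $\mathsf s_{j^*}$ is not $t_2$-low, so $\mathsf r_{j^*}$ is off by (G3) and (G1). In all cases, every input of $\mathsf x_{j^*}$ is $t_2$-low.
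\end{itemize}

\paragraph{Step 3: the location is actually played.}
Let the \emph{core} be the set of joint actions in which only movers and the outputs $\mathsf x_{j^*-1},\mathsf x_{j^*},\mathsf x_{j^*+1}$ of each coordinate may play $1$. It has at most $16^d$ elements. By (G2) and Step 2, its mass is at least $1-1/Y$.

Let $v=\mathsf x_{j^*}$. Always playing $1$ earns $-\E_\mu c_v$, and $\mu_{-v}(Z)\le2t_2Y^{-4}$. Therefore
\[
Y\max_{\ba:\,a_v=0}\mu(\ba)\le\E_\mu[(1-a_v)c_v]+\eta\le(1-q_v)+5Y^{-3}.
\]
It follows that $1-q_v\le1/Y+16^dY^{-1}(1-q_v+5Y^{-3})$, and so $1-q_v\le3/Y$. Thus the incomplete joint actions have mass at most $3d/Y$.

\paragraph{Step 4: the location solves the search problem.}
Call a joint action \emph{stray} if, in some coordinate, an output with $|j-j^*|\ge2$ plays $1$. Stray actions have mass at most $2m\eta$. A complete action that is not stray has $\|X-p\|\le1/n$, and hence
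\[
|F_\ell(X)-F_\ell(p)|\le L/(n\sqrt{\omega_\ell})\le2L/N .
\]

Suppose $F_\ell(p)<-3L/N$. Then $\widetilde F_\ell\le-1/N$ on all actions that are not stray. The mover's deviation to $0$ gives $\mu(y_\ell=1)\le5mN\eta\le t_1Y^{-4}$. So the mover is $t_1$-low, and $p_\ell=0$.

Suppose $F_\ell(p)>3L/N$. Then $\widetilde F_\ell\ge1/N$ outside a set of mass $4d/Y$. The deviation to $1$ gives $\mu(y_\ell=0)\le9dN/Y\le1/4$. Some core action with $y_\ell=1$ then has mass at least $16^{-d}/2\ge t_1$. So the mover is on, and $p_\ell=1$.

In both cases coordinate $\ell$ contributes nothing to the residual. Hence $\res(p)\le3L/N$, and by Lemma~\ref{lem:hard}(a) more than $N^{d/40}\ge m^{d/120}$ samples are required. Finally, take the largest even $d\le\min\{m^{1/4},\log_2(1/\eps)/1040\}$. For $\eps\le m^{-300}$ and $m\ge m_0$, we have $d\ge4$ and $Y^{130}\le m^{150}\eps^{-1/2}\le1/\eps$, as assumed above. \qed

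\section{Proof of Theorem \ref{thm:scen}}\label{app:scen}

Let $B=\max\{1,\lfloor\min\{H,1/R\}/2\rfloor\}$. Then $2B\le H$, $RB\le1$, $R(B-1)\le1/2$ and $B\ge\min\{H,1/R\}/4$. Split the horizon into $\lfloor H/(2B)\rfloor\ge H/(4B)$ blocks of $2B$ steps. Leftover steps carry no reward. The first $B$ steps of each block are \emph{active}.

The states are $o$, $+$ and $-$. The nominal kernel leaves the state unchanged, except that the last step of each block returns to $o$. Both scenarios equal the nominal kernel, except in state $o$ at active steps. There the agents play the reporting game. The two scenarios of reporter $(\ell,j)$ move to $+$ with probabilities $\frac12(1\pm(x_{\ell j}-y_\ell))$, and otherwise to $-$. The scenarios of all other agents move to $-$.

In state $o$ at an active step, reporter $(\ell,j)$ receives $RB(1-x_{\ell j}^2)/4$, and mover $\ell$ receives $RB(1+y_\ell F_\ell(X))/2$. In state $+$, during the second half of a block, every reporter receives $1$ per step. All other rewards are zero.

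At an active step $h$ that is the $t$th step of its block, the state is $o$ with probability $q_h=(1-R)^{t-1}\ge1/2$, whatever the agents and the adversary do. Each move from $o$ to $+$ is worth $B$ to a reporter. The adversary therefore minimizes separately at each active step. For every mover and reporter,
\[
V_i^\pi(o)=\text{const}+\frac{RB}2\sum_{h\text{ active}}q_h\,U_i\big(\pi_h(\cdot|o)\big),\qquad
\frac{RB}2\sum_{h\text{ active}}q_h\ge\frac{RBH}{16}\ge\frac{\eps_\star}{64}.
\]
Best responses also separate over $h$. Given $\pi$ with $\gap(\pi;o)\le\eps$, draw an active step $h$ with probability proportional to $q_h$, and let $\mu=\pi_h(\cdot|o)$. Then $\E[e_i(\mu)]\le64\eps/\eps_\star$.

Take $K=N_0$, the largest even $d\le m/(N_0+1)$, and
\[
k=\min\big\{A-1,\ \lfloor(\eps_\star/(64\eps))^{1/4}/N_0\rfloor\big\}.
\]
For $c$ small, we have $k\ge1$, $64\eps/\eps_\star\le N^{-4}$ and $N\ge\min\{A,(\eps_\star/\eps)^{1/8}\}$. Each query needs at most one evaluation of $F$. By Lemma~\ref{lem:report}, a learner that succeeds with probability $3/4$ solves the search problem with probability at least $\frac34\cdot\frac9{10}>\frac12$. Lemma~\ref{lem:hard}(a) gives the bound. \qed

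\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The simplex $\Delta([J])$ has dimension $J-1$ and $\ell_1$ diameter at most $2$. A volume argument gives $|\Lambda|\le(1+4/\varrho)^{(J-1)m}$, and $|\Lambda|=1$ if $\varrho>2$.

\paragraph{Sampling.}
Fix $(h,s)$ and $\lambda'\in\Lambda$, and condition on all earlier samples. The payoffs \eqref{eq:ulam} lie in $[0,H]$. We use the sampling scheme of \citep{li}. In each of $T$ rounds, for each agent and each of its actions, draw the other actions from the current strategies and make one query. This gives unbiased payoff vectors in $[0,H]^{A_i}$, on which each agent runs exponential weights. By its regret bound and Azuma's inequality, the average of the $T$ product distributions is a $\xi$-CCE with probability $1-\delta'$ for $T=O(H^2\xi^{-2}\log(\sum_iA_i/\delta'))$. By Hoeffding's inequality, another $T$ queries estimate every $\E_{\mu^{\lambda'}}u_i$ to within $\xi$ with the same probability. Take $\delta'=\delta/(2HS|\Lambda|)$, and note that $\log|\Lambda|=\widetilde O(mJ)$. The branch $|\cA|<|\Lambda|$ needs $\widetilde O(mH^2/\xi^2)$ queries per joint action. Summing over $(h,s)$ gives the stated count.

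\paragraph{One stage.}
Let $U_i(\mu)=\min_{\lambda_i}\E_\mu u_i^\lambda$. The map $\lambda\mapsto\mu(\lambda)$ is continuous, and the worst-case mixtures form a nonempty, convex-valued correspondence with closed graph. By Kakutani's theorem, the required $\lambda$ exists. It depends only on known quantities, because $u_i$ does not involve $\lambda$.

Every $\lambda'$ with positive weight in $\mu=\mu(\lambda)$ satisfies $|u_i^{\lambda'}-u_i^\lambda|\le RH\varrho=\xi$. So $\mu$ is a $3\xi$-CCE of $u^\lambda$, and for every $q\in\Delta(\cA_i)$,
\[
U_i(q\times\mu_{-i})\le\E_{q\times\mu_{-i}}u_i^\lambda\le\E_\mu u_i^\lambda+3\xi=U_i(\mu)+3\xi .
\]
Also $|\widehat V_{i,h}(s)-U_i(\mu)|\le\xi$. Both conclusions hold in the other branch too, since there $U_i$ is estimated uniformly to within $\xi$.

\paragraph{Backward induction.}
The robust Bellman operators are monotone and commute with adding constants. By induction, the robust value of $\widehat\pi$ from step $h$ is at least $\widehat V_{i,h}-(H-h+1)\xi$, and the best-response value is at most $\widehat V_{i,h}+4(H-h+1)\xi$. Hence $\gap(\widehat\pi;s)\le5H\xi=\eps$ for every $s$. \qed

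\end{document}
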